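# SCOUT – Outlier-Robust Mean Embedding Estimation with Few Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lerasle et al. (2019) showed that a kernel mean embedding can be estimated with optimal sub-Gaussian deviations from $N$ heavy-tailed points, $N_c$ of which are corrupted. Their MONK estimator and its successors use order $N^2$ kernel evaluations on a general kernel. We attain the same deviation bound, under the same moment assumption, with $2N+O(tk^2\ln^2k)$ evaluations and comparable running time. Here $t$ is the logarithm of the inverse failure probability and $k=N_c+t$. The estimator keeps a trimmed average of the whole sample and learns only its bias from small subsamples. We also prove that order $N+k^2+t\min(k^2,N)$ evaluations are necessary for any estimator that accesses the data through the Gram matrix. The two results match up to logarithms whenever $k\le\sqrt N$, and for every number of outliers when the failure probability is polynomially small.

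## 1 Introduction

A kernel $K$ maps a distribution $\mathbb P$ to its *mean embedding* $\mu=\int K(\cdot,x)\,\mathrm d\mathbb P(x)$, an element of a reproducing kernel Hilbert space (RKHS). This lets one apply linear methods to distributions of strings, graphs or time series; see Muandet et al. (2017) for a review. Kernels on such domains are often unbounded, so one outlier can ruin the empirical average. They are also often expensive to evaluate.

Lerasle et al. (2019) solved the first problem by extending the median-of-means analysis of Lugosi & Mendelson (2019) to RKHSs. Let $\Sigma$ be the covariance operator, and let $k$ be of order $N_c+\ln(1/\eta)$. With order $k$ blocks, their Theorem 1 gives
$$
\|\hat\mu-\mu\|\lesssim\sqrt{\frac{\operatorname{Tr}\Sigma}{N}}+\sqrt{\frac{k\|\Sigma\|}{N}}\tag{1}
$$
with probability $1-\eta$. This rate is minimax optimal (see Lugosi & Mendelson, 2021). Later work has therefore concentrated on constants (Lee & Valiant, 2022; Gupta et al., 2024) and on computation.

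In $\mathbb R^d$, sub-Gaussian deviations are achievable in polynomial time (Hopkins, 2020; Cherapanamjeri et al., 2019). They are achievable in nearly linear time even with outliers (Depersin & Lecué, 2022). Reweighting methods give related guarantees (Diakonikolas et al., 2020; Oliveira et al., 2026). The speed of these methods relies on explicit coordinates. In a general RKHS, computing the inner products of the block means takes order $N^2$ kernel evaluations. So does applying the empirical covariance once to a dense combination of the features.

Cheaper methods come with narrower guarantees. Estimators based on distances to a centre (Catoni & Giulini, 2018; Lee & Valiant, 2022) reach (1) only under additional conditions, such as a very large effective dimension. Nyström embeddings (Chatalic et al., 2022) and sub-quadratic two-sample tests (Choi et al., 2026) are analysed for bounded kernels. No bound is proved for the block-diagonal heuristic MONK BCD-Fast. We know of no earlier result that establishes (1) for general kernels with $o(N^2)$ evaluations.

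We strengthen Theorem 1 of Lerasle et al. by showing that (1) is attainable at a much lower cost, often linear in $N$, and we prove a lower bound on this cost. The idea is that a small subsample cannot locate $\mu$ to the accuracy (1), but it can locate the *bias caused by the outliers* to that accuracy. We call the estimator SCOUT (subsampled correction of outliers).

Several ingredients are borrowed.

- Correcting a cheap total from a subsample is the difference estimator of survey sampling (Särndal et al., 1992).
- Sampling by squared length is due to Frieze et al. (2004), and we analyse it as Rudelson & Vershynin (2007) do.
- Hidden blocks of identical points underlie the query lower bounds of Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) for other kernel problems.

The subroutines are credited where they appear.

Section 2 sets up the problem and defines the estimator. Section 3 states the results, Section 4 gives the implementation, and Section 5 works through examples. All proofs are in the supplement.

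## 2 Definitions & Problem Formulation

**Notations.** We write $[N]=\{1,\dots,N\}$, and $\lesssim$ for inequality up to an absolute constant. $K$ is a continuous kernel on a separable topological space, with RKHS $\mathcal H$. The symbol $\|\cdot\|$ denotes both the norm of $\mathcal H$ and the operator norm. We assume $\int K(x,x)\,\mathrm d\mathbb P(x)<\infty$. Then $\mu$ exists, and
$$\Sigma=\mathbb E\big[(K(\cdot,x)-\mu)\otimes(K(\cdot,x)-\mu)\big]$$
is trace class.

An adversary inspects $N$ i.i.d. draws from $\mathbb P$ and replaces at most $N_c$ of them. It does not see the internal randomness of the estimator. We observe the result $x_1,\dots,x_N$ and put $X_i=K(\cdot,x_i)$. Given $\eta\in(0,1)$, let
$$
t=\lceil\ln(4/\eta)\rceil,\quad k=N_c+t,\qquad\text{and assume}\quad N_c\le N/4,\quad t\le N/500.\tag{2}
$$

An **estimator with budget $B$** is a possibly randomized procedure that adaptively reads at most $B$ entries $K(x_i,x_j)$. It returns $\alpha\in\mathbb R^N$, representing $\hat\mu=\sum_i\alpha_iX_i$. It knows $N$, $N_c$ and $\eta$, and has no other access to the data.

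For nonnegative weights $w$, let $w(A)=\sum_{i\in A}w_i$, let $|w|$ be the total mass, and let $w|_A$ be the restriction to $A$. Put
$$
\bar X_w=\frac1{|w|}\sum_iw_iX_i,\qquad \Gamma_w=\sum_iw_i(X_i-\bar X_w)\otimes(X_i-\bar X_w).
$$

**The estimator.** SCOUT has one parameter $D\in[k]$, which sets its cost. With a sufficiently large absolute constant $C_0$, let
$$
k_1=\lfloor N_c+0.08k+8t\rfloor,\quad n=N-k_1,\quad \varepsilon=\min(0.45,\,1100k_1/n),
$$
$$
m=\lceil C_0D\ln(2D)\rceil,\quad T=100\lceil\sqrt t\,\rceil^2 .
$$
By (2), $k_1\le\min(9k,0.29N)$ and $k_1/n\le0.41$. The estimator uses a robust mean, Filter, and an aggregation rule, Merge. Both are specified in Section 4.

1. *Pivot.* Draw $14t+1$ indices uniformly with replacement. Among them, choose $i_0$ so that $X_{i_0}$ has the smallest median distance to the drawn features.
2. *Trimming.* Let $d_i=\|X_i-X_{i_0}\|$, and let $J$ index the $n$ smallest $d_i$. Put $V=n^{-1}\sum_Jd_i^2$ and $a_i=2V/(d_i^2+V)$, with $a_i=1$ if $V=0$.
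3. *Subsampling.* Draw $i_1,\dots,i_m$ independently from $J$ with probabilities $1/(na_i)$. Let $\nu=m^{-1}\sum_la_{i_l}\delta_{i_l}$.
4. *Bias estimate.* Let $z=\sum_i\nu_i\big(X_i-\mathrm{Filter}(\nu/|\nu|)\big)$.

Repeat steps 3 and 4 independently to obtain $z_1,\dots,z_T$, and return
$$
\hat\mu_D=\frac1n\sum_{i\in J}X_i-\mathrm{Merge}(z_1,\dots,z_T).
$$

Our **goal** is to bound the error and the budget of $\hat\mu_D$, and to compare this budget with the smallest possible one.

## 3 Main Results

**Theorem 1 (Accuracy & cost of $\hat\mu_D$).** *Assume (2) and let $D\in[k]$. With probability at least $1-\eta$,*
$$
\|\hat\mu_D-\mu\|\le C\sqrt{\frac kN\Big(\|\Sigma\|+\frac{\operatorname{Tr}\Sigma}{D}\Big)},\tag{3}
$$
*where $C$ is an absolute constant. On every input, the estimator uses at most*
$$2N+O\big(t^2+tD^2\ln^2(2D)\big)$$
*kernel evaluations and $O\big(N+t^2+tD^2\ln^6(2D)\big)$ further real-arithmetic operations. In particular, $D=k$ gives (1) with $2N+O(tk^2\ln^2k)$ evaluations.*

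**Theorem 2 (Necessary number of kernel evaluations).** *For every $A\ge1$ there are $c,D_0>0$ with the following property. Assume (2), $\eta\le1/10$ and $\max(t,D_0)\le D\le k$. Take the linear kernel on $\ell^2$. Suppose an estimator with budget $B$ satisfies (3) with $C=A$ and probability at least $1-\eta$, for every finitely supported $\mathbb P$ and every adversary. Then*
$$
B\ge c\Big(\frac{ND}{k}+D^2+tD\min\Big(D,\frac Nk\Big)\Big).
$$
*In particular, for large $k$, attaining (1) requires order $N+k^2+t\min(k^2,N)$ evaluations.*

*Proof (sketch).* The plain and robust means of $\nu$ contain the same sampling noise from the clean points. This noise cancels in $z$. What remains is an importance-sampling estimate of a sum over $O(k)$ bad points, whose variance carries the small factor $k/N$. The filter works because $D\ln(2D)$ draws control the covariance up to an additive term $\operatorname{Tr}\Sigma/D$. For Theorem 2, we plant groups of identical points among points with orthogonal fluctuations. An estimator that reads few entries misses most groups and gives them too much weight. See Sections A.1 and A.2. ∎

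**Remarks:**

- *Dependence on $N$:* A budget linear in $N$ suffices for (1) when $tk^2\ln^2k\lesssim N$. It does not suffice when $tk^2/N\to\infty$.
- *Dependence on $\Sigma$:* The estimator needs no information about $\Sigma$. Bound (3) is of order (1) as soon as $D\ge\min(k,\operatorname{Tr}\Sigma/\|\Sigma\|)$. A moderate effective rank therefore gives linear cost even with a constant fraction of outliers.
- *Dependence on $\eta$:* For $D=k$, the two theorems match up to $\ln^2k$ if $k\le\sqrt N$ or if $\eta$ is fixed. They match up to $\ln^3N$ if $\eta\ge N^{-O(1)}$. In the remaining range they differ by a further factor $\min(t,k^2/N)$, which we leave open.
- *Range and constants:* For $N\ge10^4$, condition (2) covers every pair $(N_c,\eta)$ allowed in Theorem 1 of Lerasle et al. Our constants are large, and we have not optimized them.
- *Scope:* Theorem 2 does not constrain methods that exploit the formula of a particular kernel. Evaluating $\hat\mu_D$ at a point costs $N$ evaluations, as for the empirical mean. Computing its norm is a separate task, so we claim no speed-up for estimating the maximum mean discrepancy.

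## 4 Computing the SCOUT Estimator

The first subroutine is a weighted version of the spectral filter (Diakonikolas et al., 2017). Its matrix scores follow Dong et al. (2019) and Diakonikolas et al. (2022). Its analysis for large outlier fractions follows Zhu et al. (2022).

> **Algorithm 1 (Filter).** *Input:* a probability vector $\nu$ with at most $m$ atoms.
>
> Let $p$ be the smallest odd integer with $p\ge\log_2m$, and set $w=\nu$. Repeat $\lceil100(p+1)\ln m\rceil$ times:
>
> 1. Compute approximations $\tilde s_i$, with relative error at most $1\%$, of $s_i=\langle X_i-\bar X_w,\Gamma_w^p(X_i-\bar X_w)\rangle$. Stop if $\sum_iw_i\tilde s_i=0$.
> 2. Replace $w_i$ by $w_i'=w_i(1-\gamma\tilde s_i)_+$, where $\gamma>0$ solves $\sum_iw_i'\tilde s_i=0.97\sum_iw_i\tilde s_i$.
>
> *Output:* $\bar X_w$ for the last iterate with $|w|\ge1-2\varepsilon$.

Let $\mathbf K$ be the Gram matrix of the vectors $X_i-\bar X_w$, and let $\mathbf w=\operatorname{diag}(w)$. The scores $s_i$ are the squared column norms of $\mathbf w^{1/2}(\mathbf K\mathbf w)^{(p-1)/2}\mathbf K$. In each round we multiply this product on the left by a fresh Gaussian matrix with $O(\ln m)$ rows. By (E5) in Section C, all scores in all rounds are then accurate with probability at least $0.999$. The equation for $\gamma$ is piecewise linear and is solved by sorting. Filter thus uses at most $m^2$ kernel evaluations and $O(m^2\ln^4m)$ operations.

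Comparing all pairs among $z_1,\dots,z_T$ would cost an extra factor $t$, so we compare them along an expander. By (E6), there is an explicit symmetric stochastic $T\times T$ matrix $W$ with $O(1)$ nonzero entries per row and $\|W-\mathbf 1\mathbf 1^\top/T\|\le0.1$. The pruning below is in the spirit of Upfal (1994).

> **Algorithm 2 (Merge).** *Input:* $z_1,\dots,z_T$.
>
> For $\rho\ge0$, put $W^\rho_{ab}=W_{ab}\mathbb I\{\|z_a-z_b\|\le\rho\}$. Let $S_\rho$ be the largest set $S$ such that $\sum_{b\in S}W^\rho_{ab}\ge0.7$ for all $a\in S$. It is found by repeatedly deleting violating vertices.
>
> *Output:* the average of $(z_a)_{a\in S_\rho}$, for the smallest $\rho$ with $|S_\rho|\ge T/2$.

Merge needs $O(T)$ distances, each costing $O(m^2)$, and $O(T^2)$ other operations. The pivot costs $O(t^2)$. The $d_i$ need only the diagonal and one row of the Gram matrix. Selecting $J$ and building an alias table for sampling take $O(N)$ operations. Since $T\lesssim t$, this proves the cost claims of Theorem 1.

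*Table 1: Kernel evaluations for the guarantee (1).*

| Method | Kernel evaluations |
|---|---|
| MONK, and direct kernel versions of later estimators | $O(N^2)$ |
| SCOUT with $D=k$ | $2N+O(tk^2\ln^2k)$ |
| Lower bound, for large $k$ | $\Omega\big(N+k^2+t\min(k^2,N)\big)$ |

## 5 Illustrations

The following examples are consequences of the theorems, with $\eta=1/N$. We report no numerical experiments.

1. *Heavy tails, no outliers.* Bound (1) costs $2N+O(\ln^3N\,(\ln\ln N)^2)$ evaluations.
2. *$N_c=\lfloor N^a\rfloor$ outliers, $0<a<1$.* The optimal budget for (1) is $N^{\max(1,2a)}$ up to logarithms. For $a<1/2$, SCOUT uses $(2+o(1))N$ evaluations.
3. *Ten percent outliers, effective rank at most $N^{0.4}$.* Taking $D=\lceil N^{0.4}\rceil$ gives (1) with $(2+o(1))N$ evaluations.

# Supplement

Section A proves the theorems. It relies on three lemmas proved in Section B and on the published facts (E1)–(E6) stated in Section C.

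## A Proofs of Theorem 1 and Theorem 2

### A.1 Proof of Theorem 1

The cost was bounded in Section 4. To prove (3), we identify the bias of the trimmed average, show that one subsample estimates it with probability $0.99$, and then raise the confidence.

Put $\lambda=\|\Sigma\|+\operatorname{Tr}\Sigma/D$ and $Y_i=X_i-\mu$. By Lemma 3, with probability at least $1-2e^{-t}$ there is a set $G\subseteq[N]$ with $|G|\ge N-k_1$ such that
$$
\Big\|\sum_GY_i\otimes Y_i\Big\|\lesssim N\lambda,\qquad\sum_G\|Y_i\|^2\lesssim ND\lambda,\tag{4}
$$
$$
\Big\|\sum_IY_i\Big\|\lesssim\sqrt{Nk\lambda}\quad\text{for all }I\subseteq G\text{ with }|I|\ge N-2k_1.\tag{5}
$$
Fix such a sample. All remaining randomness is that of the estimator.

**Step-1: the trimmed average.** The pivot is the usual metric median (see Hsu & Sabato, 2016). By (4) and Markov's inequality, at least $0.7N$ indices satisfy $\|Y_i\|\le r_0$, for some $r_0\lesssim\sqrt{D\lambda}$. By Hoeffding's inequality, they form a majority of the $14t+1$ draws with probability at least $1-e^{-t}$. Condition on such draws.

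Each member of this majority has median distance at most $2r_0$, and hence so does the pivot. Two majorities intersect, so $\|Y_{i_0}\|\le3r_0$.

Since $J$ indexes the $n$ smallest distances and $|G|\ge n$, we have $nV\le\sum_Gd_i^2\lesssim ND\lambda$. Also $a_i\le2$ and $a_id_i^2\le2V$. Therefore
$$
\ell:=\max_{i\in J}a_i\|Y_i\|^2\le4V+36r_0^2\lesssim D\lambda.\tag{6}
$$
This bound includes the outliers that remain in $J$.

Let $O=J\setminus G$, $\epsilon_0=k_1/n$ and $z^*=n^{-1}\sum_OY_i$. Applying (5) to $I=J\cap G$ gives
$$
\Big\|\frac1n\sum_JX_i-z^*-\mu\Big\|=\frac1n\Big\|\sum_{J\cap G}Y_i\Big\|\lesssim\sqrt{\frac{k\lambda}N}.\tag{7}
$$

**Step-2: one subsample.** We have $\mathbb E\nu_i=1/n$ for each $i\in J$.

- **Masses.** For any set $S$, $\operatorname{Var}\nu(S)\le2/m$. For $C_0$ large, Chebyshev's and Markov's inequalities show that each of the following holds with probability at least $0.999$:
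$$
\big||\nu|-1\big|\le0.01,\qquad\nu(O)\le0.42,\qquad\nu(O)\le1000\epsilon_0 .
$$
Together they give $\nu(O)/|\nu|\le\varepsilon$.

- **Sum over the bad points.** By independence and (6),
$$
\mathbb E\Big\|\sum_O\nu_iY_i-z^*\Big\|^2\le\frac1{mn}\sum_Oa_i\|Y_i\|^2\le\frac{\epsilon_0\ell}m\lesssim\epsilon_0\lambda .
$$
So this norm is $\lesssim\sqrt{\epsilon_0\lambda}$ with probability at least $0.999$.

- **Second moment of the good points.** Let $Z_l=\sqrt{a_{i_l}}\,Y_{i_l}\mathbb I\{i_l\in G\}$ and
$$M=\frac1m\sum_lZ_l\otimes Z_l=\sum_G\nu_iY_i\otimes Y_i.$$
Then $\|Z_l\|^2\le\ell$, and $\|\mathbb EM\|\lesssim\lambda$ by (4). Symmetrize, and apply (E4) conditionally in the span of the $Z_l$. Since $\sum_l(Z_l\otimes Z_l)^2\preceq\ell mM$, we get
$$
\mathbb E\|M\|\le\|\mathbb EM\|+2\sqrt{2\ell\ln(2m)\,\mathbb E\|M\|/m}.
$$
Hence $\mathbb E\|M\|\le2\|\mathbb EM\|+8\ell\ln(2m)/m\lesssim\lambda$. So $\|M\|\lesssim\lambda$ with probability at least $0.999$.

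With probability at least $0.99$, these five events hold and the scores in Filter are accurate. Work on this event.

We have $\Gamma_{\nu|_G}\preceq M$ and $\operatorname{Tr}\Gamma_\nu\le\sum_i\nu_i\|Y_i\|^2\le\ell\lesssim m\lambda$. Lemma 4 therefore applies to $\nu/|\nu|$ with $\sigma^2\lesssim\lambda$. Writing $b$ for the output of Filter and $b_G=\bar X_{\nu|_G}$, it gives $\|b-b_G\|\lesssim\sqrt{\epsilon_0\lambda}$. By Cauchy–Schwarz, $\|b_G-\mu\|^2\le\|M\|/\nu(G)\lesssim\lambda$.

The good points now cancel. Because $\sum_G\nu_i(X_i-b_G)=0$,
$$
z=\sum_O\nu_iY_i-\nu(O)(b_G-\mu)+|\nu|(b_G-b).
$$
Consequently $\|z-z^*\|\le r$, for a deterministic $r\lesssim\sqrt{\epsilon_0\lambda}\lesssim\sqrt{k\lambda/N}$.

**Step-3: confidence.** The $T\ge100t$ repetitions are independent. By Hoeffding's inequality, at least $0.9T$ of them satisfy $\|z_a-z^*\|\le r$, except with probability $e^{-2(0.09)^2T}\le e^{-t}$. By Lemma 5, the output of Merge is then within $4r$ of $z^*$. Together with (7), this proves (3). The total failure probability is at most $4e^{-t}\le\eta$. ∎

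### A.2 Proof of Theorem 2

We choose $L$ large in terms of $A$, and then $D_0$ large in terms of $L$. We first construct a family of distributions and derive constraints on the coefficients of any accurate estimator. We then show that a small budget violates these constraints. Note that $k\le N$ and $t\le3\ln(1/\eta)$.

**Step-1: the distributions.** We use two choices of parameters $(\pi,q,\beta,\Lambda)$:
$$
\text{(I)}\quad\pi=\min\Big(1,\frac{kD}{L^{3/2}N}\Big),\quad q=\Big\lfloor\frac{kD}{L^{3/2}N\pi}\Big\rfloor,\quad\beta=\frac LD,\quad\Lambda=L;
$$
$$
\text{(II)}\quad\pi=1,\quad q=1,\quad\beta=\frac{Lk}{ND},\quad\Lambda=D.
$$
Let $u=N\pi q\beta$. In (I), $k/(2\sqrt L)\le u\le k/\sqrt L$. In (II), $u=Lk/D$. In both cases
$$
N\pi\ge k,\qquad1\le q\le D,\qquad q\beta\le\tfrac12,\qquad100u\ln\Lambda\le k/12.\tag{8}
$$
Put
$$\Delta=A\sqrt{5k/N},\quad b=8\Delta/\pi,\quad R=\sqrt{D/\pi},\quad R'=\sqrt{\Lambda/(\pi\beta)}.$$
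In (I) we have $R'=R$.

Take orthonormal vectors $h,f_1,\dots,f_q,e_1,\dots,e_H$ in $\ell^2$, with $H\ge D$. For $\theta\in[0,\beta]^q$, a draw from $\mathbb P_\theta$ equals

- $0$, with probability $1-\pi$;
- $bh+R'f_j$, with probability $\pi\theta_j$ (*type $j$*, for $j\in[q]$);
- $bh\pm Re_l$ otherwise, with a uniform sign and a uniform $l\in[H]$ (*type $0$*).

Suppose that all $\theta_j\le\beta/\Lambda$. The variance along $h$ is $b^2\pi(1-\pi)$. It vanishes if $\pi=1$, and otherwise it is at most $320A^2L^{3/2}/D\le1$. On $h^\perp$, the second moment operator is diagonal with entries at most $1$ and trace at most $q+D$. Hence $\|\Sigma\|\le2$ and $\operatorname{Tr}\Sigma\le3D$, so the right side of (3) is at most $\Delta$. Moreover,
$$\|\mu-\pi bh\|^2\le q\pi\beta/\Lambda\le\Delta^2.$$
For such $\theta$ and any adversary, therefore, $\|\hat\mu-\pi bh\|\le2\Delta$ with probability at least $1-\eta$.

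**Step-2: constraints on the coefficients.** Let $I_j$ be the set of sample indices of type $j$. Put $I=\bigcup_{j\ge0}I_j$ and $U=\sum_{j\ge1}|I_j|$, so that $\mathbb EU\le u$. Write $\alpha(S)=\sum_S\alpha_i$.

Except with probability $N^2/H$, the points of type $0$ use distinct vectors $e_l$. The Gram matrix is then a function of the types, and $\|\hat\mu-\pi bh\|\le2\Delta$ becomes the event
$$
\mathcal S:\qquad b^2(\alpha(I)-\pi)^2+R^2\sum_{I_0}\alpha_i^2+R'^2\sum_{j\ge1}\alpha(I_j)^2\le4\Delta^2 .
$$
Let $\Pr_\theta$ denote the experiment in which the types are drawn from $\mathbb P_\theta$ and the estimator is run on this Gram matrix. Letting $H\to\infty$ transfers the guarantee of Step-1 to this experiment.

We claim that, for **every** $\theta\in[0,\beta]^q$,
$$
\Pr\nolimits_\theta(\mathcal S^c,\ U\le100u)\le\min(0.1,\sqrt\eta).\tag{9}
$$

- If $N_c\ge t$, then $100u\le N_c$ by (8). A sample from $\mathbb P_\theta$ arises from a sample from $\mathbb P_0$ by moving each nonzero point to type $j$ with probability $\theta_j$. An adversary can make these moves whenever $U\le N_c$. So the probability in (9) is at most $\eta$.
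- If $N_c<t$, the likelihood ratio of the types under $\theta$ and $\theta/\Lambda$ is at most $\Lambda^U$. By (8), the probability is at most $e^{k/12}\eta\le e^{t/6}\eta\le\sqrt\eta$. Also $\sqrt\eta\le0.1$, because $t>k/2\ge D_0/2$.

By (9) and Markov's inequality, $\Pr_\theta(\mathcal S)\ge0.89$.

On $\mathcal S$ we have
$$
\sum_{j\ge1}\alpha(I_j)^2\le\frac{20A^2k}{\Lambda u}\,q(\pi\beta)^2\le\frac{q(\pi\beta)^2}{100},\qquad\text{so}\qquad\Big|\sum_{j\ge1}\alpha(I_j)\Big|\le\frac{q\pi\beta}{10}.\tag{10}
$$
Here we used $\Lambda u\ge k\sqrt L/2$. Since $\alpha(I)\ge3\pi/4$ on $\mathcal S$, we also get
$$
\alpha(I_0)\ge\frac\pi2,\qquad\sum_{I_0}\alpha_i^2\le\zeta\pi^2\beta,\qquad\text{where }\zeta=\frac{20A^2k}{ND\pi\beta}\le\frac{20A^2}L\le10^{-4}.\tag{11}
$$

Finally, fix a run satisfying $\mathcal S$. Let $\Omega$ contain each element of $I_0$ independently with probability $\gamma\ge\beta$. Chebyshev's inequality and (11) give
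$$
\Pr\big(\alpha(\Omega)<\gamma\pi/4\big)\le16\zeta\le0.01.\tag{12}
$$

**Step-3: the terms $D^2$ and $ND/k$.** Let $\theta^*=(\beta,\dots,\beta)$ and fix $j\in[q]$. Generate the types under $\theta^*$ in two stages. First draw them with the $j$-th coordinate of $\theta^*$ set to zero. Then move each index of type $0$ to type $j$ with probability
$$\gamma=\frac{\beta}{1-(q-1)\beta}\in[\beta,2\beta].$$
Run the estimator after each stage, with the same random bits.

The two runs coincide unless the first one reads an entry that changes. Such an entry has both indices in $I_j$.

- In (I), the entry must also be off-diagonal, because $R'=R$. The runs differ with probability at most $4\beta^2B$.
- In (II), $\gamma=\beta$. The runs differ with probability at most $\beta B$.

Suppose $B\le D^2/(400L^2)$ in (I), or $B\le ND/(100Lk)$ in (II). The runs then differ with probability at most $0.01$. The first run satisfies $\mathcal S$ with probability at least $0.89$, so (12) gives
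$$\Pr\nolimits_{\theta^*}\big(\alpha(I_j)\ge\pi\beta/4\big)\ge0.87.$$
Intersecting with $\mathcal S$ for the second run and summing over $j$,
$$
\mathbb E_{\theta^*}\Big[\mathbb I_{\mathcal S}\sum_{j\ge1}\alpha(I_j)^2\Big]\ge\frac{0.76}{16}\,q(\pi\beta)^2 .
$$
This contradicts (10). Thus $B>D^2/(400L^2)$ and $B>ND/(100Lk)$.

**Step-4: the confidence term.** Use (I). Suppose that $\kappa:=q\beta^2B\le c_0t$, where $c_0\le1/2400$ is sufficiently small in terms of $A$ and $L$.

Run the estimator under $\Pr_0$. The off-diagonal entries it reads define a graph on $I_0$ with at most $B$ edges. Give each $i\in I_0$ an independent colour $\omega_i$, equal to each $j\in[q]$ with probability $\beta$ and to $0$ otherwise. Used as new types, these colours have law $\Pr_{\theta^*}$. Call a colouring *hidden* if no edge has the same nonzero colour at both ends. A hidden colouring leaves the run unchanged.

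- **Constructing a hidden colouring.** Define $\omega'$ by scanning $I_0$ in increasing order. Put $\omega'_i=0$ if an earlier neighbour $l$ has $\omega'_l=\omega_i$, and put $\omega'_i=\omega_i$ otherwise. Then $\omega'$ is hidden. For a hidden colouring $v$, let $g_i(v)$ count the distinct nonzero colours of the earlier neighbours of $i$. Conditionally on the run,
$$
\Pr(\omega'=v)=\prod_{v_i\ne0}\beta\prod_{v_i=0}\big(1-q\beta+\beta g_i(v)\big)\le\Pr(\omega=v)\,e^{2\beta\sum_ig_i(v)}.\tag{13}
$$

- **Its properties.** Let $\Omega\supseteq\Omega'$ be the sets where $\omega$ and $\omega'$ are nonzero. Summing over edges gives $\mathbb E[\beta\sum_ig_i(\omega')]\le\kappa$ and $\mathbb E|\Omega\setminus\Omega'|\le\kappa$, conditionally on the run. If the run satisfies $\mathcal S$, then Cauchy–Schwarz and (11) give
$$
\mathbb E|\alpha(\Omega\setminus\Omega')|\le\Big(\kappa\,\mathbb E\sum_\Omega\alpha_i^2\Big)^{1/2}\le q\beta\pi\sqrt{\kappa\zeta/q}\le\frac{q\beta\pi}{800}.
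$$
The last inequality uses $\zeta/q=20A^2k/(Du)\le40A^2\sqrt L/D$, the assumption $t\le D$, and the choice of $c_0$.

Now apply (12) with $\gamma=q\beta$, and Markov's inequality three times. With overall probability at least $0.89-0.04=0.85$,
$$
\alpha(\Omega')\ge q\beta\pi/8,\qquad|\Omega'|\le100u,\qquad\beta\sum_ig_i(\omega')\le100\kappa .
$$
By (13), with probability at least $0.85e^{-200\kappa}$ the colouring $\omega$ itself is hidden and has the first two properties. On that event the run under $\theta^*$ has $U\le100u$ and violates (10). Hence (9) gives
$$
\sqrt\eta\ge0.85e^{-200c_0t}\ge0.85\,\eta^{1/4},
$$
which is false for $\eta\le1/10$. We conclude that
$$
B>\frac{c_0t}{q\beta^2}=\frac{c_0tN\pi}{\beta u}\ge\frac{c_0}{L^2}\,tD\min\Big(D,\frac Nk\Big).
$$
Averaging the three lower bounds proves the theorem. ∎

## B Technical Lemmas

The first lemma is a stability statement of the kind used by Diakonikolas et al. (2020). Its proof combines their minimax argument with the Gaussian rounding of Depersin & Lecué (2022).

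**Lemma 3 (Regular subset).** *With probability at least $1-2e^{-t}$, for every contamination there is a set $G$ with $|G|\ge N-k_1$ satisfying (4) and (5).*

*Proof.* The case $\Sigma=0$ is trivial. Otherwise, let $\xi_i$ be the centred features before contamination, and put $\tau=1000\sqrt{N\lambda/k}$. Define
$$
F(f)=\sum_i\min\Big(1,\frac{\langle f,\xi_i\rangle^2+\|\xi_i\|^2/D}{\tau^2}\Big),\qquad F^*=\sup_{\|f\|\le1}F(f).
$$
The map $x\mapsto\min(1,x^2/\tau^2)$ is $2/\tau$-Lipschitz, and $\operatorname{Tr}\Sigma\le k\lambda$. Using $\min(1,x+y)\le\min(1,x)+y$ and (E1),
$$
\mathbb EF^*\le\frac{N\lambda}{\tau^2}+\frac4\tau\sqrt{N\operatorname{Tr}\Sigma}\le\frac k{200}.
$$
By (E2), $F^*\le k/100+t$ with probability at least $1-e^{-t}$.

Let $M$ range over the nonnegative operators of trace at most $1$ on the span of the $\xi_i$. Put
$$y_i(M)=\frac{\langle\xi_i,M\xi_i\rangle+\|\xi_i\|^2/D}{\tau^2}.$$
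Let $g\sim\mathcal N(0,M)$, and let $\chi$ be a standard normal variable. For $x,y\ge0$ we have $\min(1,\chi^2x+y)\ge\min(1,\chi^2)\min(1,x+y)$. Also $\mathbb E\min(1,\chi^2)=1-\sqrt{2/(\pi e)}>1/2$. Hence
$$
\sum_i\min(1,y_i(M))\le2\,\mathbb E_gF(g)\le2F^*\,\mathbb E\max(1,\|g\|^2)\le4F^*.
$$
The left side equals $\min_{w\in[0,1]^N}\sum_i[w_iy_i(M)+1-w_i]$. By the minimax theorem, a single $w$ makes this sum at most $4F^*$ for all $M$. The set $G_0=\{i:w_i\ge1/2\}$ then satisfies
$$
\Big\|\sum_{G_0}\xi_i\otimes\xi_i\Big\|+\frac1D\sum_{G_0}\|\xi_i\|^2+\tau^2|G_0^c|\le8F^*\tau^2 .
$$
Let $G$ be the set of uncorrupted indices in $G_0$. Since $8F^*\le0.08k+8t\le9k$, we obtain $|G^c|\le k_1$ and (4).

For (5), let $\psi$ be the projection onto $[-\tau,\tau]$, so that $|x-\psi(x)|\le x^2/\tau$. In particular, $|\mathbb E\psi(\langle f,\xi_1\rangle)|\le\|\Sigma\|/\tau$ for $\|f\|\le1$. By (E1) and (E3), with probability at least $1-e^{-t}$,
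$$
\sup_{\|f\|\le1}\sum_i\psi(\langle f,\xi_i\rangle)\le\frac{N\|\Sigma\|}\tau+4\sqrt{N\operatorname{Tr}\Sigma}+\sqrt{2Nt\|\Sigma\|}+3\tau t\lesssim k\tau .
$$
For $I$ as in (5) and $\|f\|\le1$, it follows that
$$
\sum_I\langle f,\xi_i\rangle\le\sum_{i\in[N]}\psi(\langle f,\xi_i\rangle)+2k_1\tau+\frac1\tau\sum_G\langle f,\xi_i\rangle^2\lesssim k\tau\lesssim\sqrt{Nk\lambda}.\qquad∎
$$

**Lemma 4 (Filter).** *Let the support of the probability vector $\nu$ be split into $G$ and $O$. Assume $\nu(O)\le\varepsilon\le0.45$, $\|\Gamma_{\nu|_G}\|\le\sigma^2$ and $\operatorname{Tr}\Gamma_\nu\le m\sigma^2$. If all scores are accurate, then*
$$\|\mathrm{Filter}(\nu)-\bar X_{\nu|_G}\|\lesssim\sigma\sqrt\varepsilon .$$

*Proof.* For $0\le v\le w$ with $|v|>0$,
$$
\Gamma_v\preceq\sum_iv_i(X_i-\bar X_w)^{\otimes2}\preceq\Gamma_w,\qquad\|\bar X_v-\bar X_w\|\le\frac{\sqrt{(|w|-|v|)\|\Gamma_w\|}}{|v|}.\tag{14}
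$$
The second bound follows by Cauchy–Schwarz from $|v|(\bar X_v-\bar X_w)=-\sum_i(w_i-v_i)(X_i-\bar X_w)$.

**Progress.** Let $S=\sum_iw_is_i=\operatorname{Tr}\Gamma_w^{p+1}$. If $0\preceq P\preceq Q$, then $\operatorname{Tr}P^{p+1}\le\operatorname{Tr}(PQ^p)$, by Jensen's inequality in an eigenbasis of $P$. Thus one round gives
$$
\operatorname{Tr}\Gamma_{w'}^{p+1}\le\operatorname{Tr}(\Gamma_{w'}\Gamma_w^p)\le\sum_iw_i's_i\le0.97\cdot\frac{1.01}{0.99}\,S\le0.99S.
$$
Initially $S\le(m\sigma^2)^{p+1}$. So some iterate has $\|\Gamma_w\|\le200\sigma^2$ within the allotted rounds. Let $w^*$ be the first such iterate.

**Invariant.** We show that $(\nu-w)(G)\le(\nu-w)(O)$ for all iterates up to and including $w^*$. This holds initially. Whenever it holds,
$$w(G)-w(O)\ge1-2\varepsilon\ge0.1,$$
and so $w(O)/w(G)\le9/11$.

Consider an iterate before $w^*$ that satisfies the invariant. Split $S=S_G+S_O$ according to the indices. Decompose $S_G$ around $\bar X_{w|_G}$, and apply Cauchy–Schwarz to the identity following (14) with $v=w|_G$. This yields
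$$
S_G=\operatorname{Tr}(\Gamma_w^p\Gamma_{w|_G})+w(G)\big\|\Gamma_w^{p/2}(\bar X_{w|_G}-\bar X_w)\big\|^2\le\sigma^2\operatorname{Tr}\Gamma_w^p+\tfrac9{11}S_O .
$$
By Hölder's inequality,
$$\operatorname{Tr}\Gamma_w^p\le m^{1/(p+1)}S^{p/(p+1)}\le2S/\|\Gamma_w\|.$$
Since $\|\Gamma_w\|>200\sigma^2$, we get $S_G\le0.46S$. The same sums formed with the approximate scores therefore satisfy $\tilde S_G\le0.47\tilde S$.

The mass removed from $G$ is at most $\gamma\tilde S_G\le0.47\gamma\tilde S$. Since $\min(1,y)\ge y(1-y)_+$, the mass removed from $O$ is at least
$$
\gamma\sum_Ow_i'\tilde s_i\ge\gamma(0.97\tilde S-\tilde S_G)\ge0.5\gamma\tilde S.
$$
The invariant is preserved.

**Conclusion.** We have $w^*(G)\ge1-2\varepsilon$. The returned iterate $v$ therefore satisfies $v\le w^*$ and $|v|\ge1-2\varepsilon$. Apply (14) to the pairs $(v,w^*)$, $(w^*|_G,w^*)$ and $(w^*|_G,\nu|_G)$. In each pair the smaller mass is at least $0.1$, the masses differ by at most $2\varepsilon$, and the operator norm is at most $200\sigma^2$. The triangle inequality finishes the proof. ∎

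**Lemma 5 (Merge).** *If at least $0.9T$ of the $z_a$ are within $r$ of $z^*$, then the output of Merge is within $4r$ of $z^*$.*

*Proof.* Let $G$ index these points. We first show that the selected threshold satisfies $\rho\le2r$.

Starting from $G$, repeatedly delete a vertex that sends $W$-weight more than $0.3$ outside the current set. Suppose that $T/10$ vertices have been deleted, and let $E$ consist of these vertices and $G^c$. Then $|E|\le T/5$. Counting the weight that caused each deletion in both directions gives $\mathbf 1_E^\top W\mathbf 1_E>0.06T$. But the spectral bound gives
$$\mathbf 1_E^\top W\mathbf 1_E\le|E|^2/T+0.1|E|\le0.06T.$$
So the process stops with more than $0.8T$ vertices, all of which belong to $S_{2r}$. Hence $\rho\le2r$.

Now let $S=S_\rho$, let $\bar z$ be the output, and put $y_a=z_a-\bar z$ for $a\in S$. Since $\sum_Sy_a=0$,
$$\sum_{a,b\in S}W_{ab}\langle y_a,y_b\rangle\le0.1\sum_S\|y_a\|^2.$$
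On $S\times S$, the matrix $W-W^\rho$ is symmetric and nonnegative, with row sums at most $0.3$. Its norm is therefore at most $0.3$. It follows that
$$
\frac{|S|\rho^2}2\ge\frac12\sum_{a,b\in S}W^\rho_{ab}\|y_a-y_b\|^2\ge(0.7-0.1-0.3)\sum_S\|y_a\|^2 .
$$
Since $|S\cap G|\ge0.8|S|$, some $a\in S\cap G$ has $\|y_a\|^2\le\frac{25}{12}\rho^2\le9r^2$. Thus $\|\bar z-z^*\|\le4r$. ∎

## C External Lemmas

Items (E1)–(E3) and (E5) are from Boucheron et al. (2013). Suprema over the unit ball of $\mathcal H$ reduce to countable ones by separability.

- **(E1) Symmetrization and contraction** (Chapter 11). Let $\xi_i$ be i.i.d. and centred, with covariance $\Sigma$. If $\phi$ is $L$-Lipschitz and $\phi(0)=0$, then
$$\mathbb E\sup_{\|f\|\le1}\sum_{i\le N}\big[\phi(\langle f,\xi_i\rangle)-\mathbb E\phi(\langle f,\xi_i\rangle)\big]\le2L\sqrt{N\operatorname{Tr}\Sigma}.$$

- **(E2) Self-bounding functions** (Theorem 6.12). Let $Z=\sup_\phi\sum_i\phi(\xi_i)$, with independent $\xi_i$ and a countable class of $[0,1]$-valued functions. Then $\ln\mathbb Ee^Z\le(e-1)\mathbb EZ$.

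- **(E3) Bousquet's inequality** (Theorem 12.5). Let $Z=\sup_\phi\sum_{i\le N}\phi(\xi_i)$, with i.i.d. $\xi_i$. Assume the class is countable and its functions are centred, bounded by $b$, and of variance at most $\sigma^2$. Then, with probability at least $1-e^{-x}$,
$$Z\le2\mathbb EZ+\sigma\sqrt{2Nx}+\tfrac43bx.$$

- **(E4) Matrix Rademacher series** (Tropp, 2015, Theorem 4.1.1). For symmetric matrices $A_l$ of size at most $m$ and independent uniform signs $\epsilon_l$,
$$\mathbb E\Big\|\sum_l\epsilon_lA_l\Big\|\le\Big(2\ln(2m)\Big\|\sum_lA_l^2\Big\|\Big)^{1/2}.$$

- **(E5) Johnson–Lindenstrauss lemma** (Chapter 2). A normalized Gaussian matrix with $O(\ln(m/\delta))$ rows preserves the squared norms of $m$ given vectors to within $1\%$, with probability at least $1-\delta$.

- **(E6) Margulis–Gabber–Galil graphs** (Hoory et al., 2006, Theorem 8.2). For every perfect square $T$, there is an explicit $8$-regular multigraph on $T$ vertices whose nontrivial eigenvalues are at most $5\sqrt2$ in absolute value. The twentieth power of its transition matrix can serve as $W$.
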